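# BYZANTINE-RESILIENT VERTICAL FEDERATED LEARNING WITHOUT AN ERROR FLOOR FOR PRIVATE, INDEPENDENT GAUSSIAN FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dual methods for vertical federated learning (FL) under Byzantine attacks are only guaranteed to reach a neighborhood of the model that the regular clients would train by themselves. We remove this error floor, in polynomial time and for any number of Byzantine clients, when the regular clients hold independent Gaussian feature blocks that the attackers cannot read. Consider ridge regression in any dimension, with unknown covariances and sub-Gaussian labels that depend on a few feature projections. For a fixed number of clients and a bounded condition number, every regular client attains the test error of the attack-free solution, up to a term that vanishes with the sample size $N$. The attackers may see all labels, all messages, and $o(N)$ further bits about the data. This order is sharp: on an instance of the model, $5N$ bits per attacker force a constant floor on every protocol. For binary classification with isotropic features, a Gaussian prior and no leaked bits, a variant asymptotically matches all attack-free first-order methods, including regularized logistic regression.

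***Index Terms***— Vertical federated learning, Byzantine-resilience, dual subspace method, high-dimensional regression

## 1. INTRODUCTION

In vertical FL, clients hold different features of the same samples. Each client needs the others to explain their share of the label, which would otherwise act as noise. A Byzantine client can abuse this dependence by pretending to explain the label itself.

Yuan, Wu and Ling [1] formulated the goal of learning the model that the regular clients would learn on their own. Their dual subgradient method reaches a neighborhood of that model, whose guaranteed size grows with the square of the number of attackers. We ask whether the loss in accuracy can be avoided altogether.

Vertical FL has a resource that robust aggregation does not use: the features of a regular client are private and high-dimensional. We show that, under a Gaussian design, they clean up the messages that pass through them. However its input was poisoned, a regular client sends a noisy copy of its true contribution plus a linear combination of public vectors. The information needed for attack-free learning therefore stays in the linear span of the transcript. Each client can extract it by least squares, without identifying the attackers.

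Our contributions are as follows.

- We develop a dual subspace method for the squared loss. With independent Gaussian blocks and labels depending on a few projections, each regular client matches the test error of the attack-free solution up to a vanishing term (Theorem 1). Any number of clients may be Byzantine. The cost is polynomial, and the bound has no explicit dependence on the dimension. In a Bayesian linear model, the output converges to the attack-free solution itself (Corollary 1).
- For isotropic binary classification with a Gaussian prior, a variant asymptotically attains the optimal error of attack-free first-order methods, round for round (Theorem 2). Its cost is polynomial for each fixed accuracy.
- We determine the order of secrecy that is needed. Theorem 1 tolerates $o(N)$ leaked bits, whereas $O(N)$ bits defeat every protocol on an instance of the same model (Theorem 3). Independence of the blocks cannot be dropped either (Remark 2).

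**Related work.** The method of [1] applies the $\ell_1$ penalty of [2] in the dual domain. Wang et al. [3] extend this approach to time-varying networks and bound its convergence error. These results need no Gaussian design, so ours is a stronger conclusion under stronger assumptions. RVFR [4] recovers corrupted features under low-rank and sparsity conditions. In horizontal FL, heterogeneity causes an unavoidable floor [5], and held-out data have been used to score gradients [6]. We know of no earlier efficient vertical method that matches the attack-free error when the dimension is comparable to $N$.

Approximate message passing (AMP) has been studied for partitioned features without attacks [7]. Robust versions of AMP [8, 9] tolerate a small corrupted submatrix, with an error that depends on its size. Our analysis uses the Gaussian conditioning technique of [10, 11] and the description-length argument of adaptive data analysis [12]. The attack-free ridge risk that appears in our proof is known [13], as is the optimal error of first-order methods [14].

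## 2. PROBLEM FORMULATION

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|w\|_\Sigma^2=w^T\Sigma w$, and $[K]=\{1,\dots,K\}$. The projections onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$.

**Robust vertical FL.** There are $M$ clients. An unknown nonempty set $\mathcal R$ of them is regular, and the other $B$ are Byzantine. Client $m$ holds $X_m=[x_{1,m},\dots,x_{N,m}]\in\mathbb R^{d_m\times N}$ and the labels $y_n$. A reliable server relays messages. As in [1], attacks occur during training, and the benchmark is

$$w^\star=\arg\min_w\ \sum_{n=1}^N\ell\Big(\sum_{m\in\mathcal R}x_{n,m}^Tw_m;\,y_n\Big)+\frac\rho2\sum_{m\in\mathcal R}\|w_m\|^2. \tag{1}$$

From now on, client indices range over $\mathcal R$ unless stated otherwise.

**Test error.** Let the samples be i.i.d. copies of $((x_m)_m,y)$, with centered, independent blocks of covariance $\Sigma_m\succ0$. Define

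$$w_m^\circ=\Sigma_m^{-1}\mathbb E[x_my],\qquad \mathcal E_m(w_m)=\|w_m-w_m^\circ\|_{\Sigma_m}^2,\qquad \sigma^2=\mathbb E\Big(y-\sum_mx_m^Tw_m^\circ\Big)^2 .$$

Expanding the squares gives

$$\mathbb E\Big(y-\sum_mx_m^Tw_m\Big)^2=\sigma^2+\sum_m\mathcal E_m(w_m),\qquad \mathbb E(y-x_m^Tw_m)^2=\mathcal E_m(w_m)+\text{const}. \tag{2}$$

Our goal is an output $\hat w$ with $\mathcal E_m(\hat w_m)\le\mathcal E_m(w_m^\star)+o(1)$ for every regular client.

By the second identity in (2), a client can compare its own candidate models on held-out samples. It could thus train with each of the $2^{M-1}$ possible coalitions and keep the best result. The difficulty is to do as well at polynomial cost, when an attacker may hold useful features and deviate selectively.

## 3. BYZANTINE-RESILIENT DUAL SUBSPACE METHOD

### 3.1. A local dual problem

Let $\kappa\ge1$ be the conditioning bound of Assumption 1 below, and let $\delta\in(0,1/4]$. Set

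$$\alpha=\frac1{11\kappa},\quad K=\lceil11\kappa\ln(1/\delta)\rceil,\quad k=1+MK^2,\quad \mathcal C=\{1,1+\delta,1+2\delta,\dots\}\cap[1,1+\kappa].$$

The last $\lceil\delta N\rceil$ samples are held out. Write $\bar X_m,\bar y$ for the remaining data, and $\hat L_m(w)$ for the held-out average of $(y_n-x_{n,m}^Tw)^2$.

For $\ell(z;y)=\frac12(z-y)^2$, the solution of (1) is $w_m^\star=X_m\theta/\rho$, where $(I+\rho^{-1}\sum_mX_m^TX_m)\theta$ equals the label vector. Client $m$ solves a local version of this system, in which a target $\phi$ and a scalar $c$ stand in for the other clients. Starting from $\theta^0=0$, it computes

$$\theta^{i+1}=\theta^i-\alpha\big(c\theta^i+\rho^{-1}\bar X_m^T\bar X_m\theta^i-\phi\big),\qquad w_m(\phi,c)=\rho^{-1}\bar X_m\theta^K. \tag{3}$$

### 3.2. Searching the span of the transcript

Let $S^t$ be the span of $\bar y$ and all vectors broadcast in rounds $1,\dots,t$, including Byzantine ones. Coordinates in $S^t$ refer to the Gram–Schmidt basis of this list.

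> **Algorithm 1** Byzantine-Resilient Dual Subspace Method
>
> **Central server.** In round $t\in[K]$, collect $K$ vectors from each client, replace missing ones by zero, and broadcast them all.
>
> **Regular client $m$.** Set $w_m^0=0$. In round $t\in[K]$:
> 1. Minimize $\hat L_m(w_m(\phi,c))$, to within $\delta$, over $c\in\mathcal C$ and $\phi\in S^{t-1}$ with $\|\phi\|\le2\sqrt N$.
> 2. Round the coordinates of $\phi/\sqrt N$ toward zero to multiples of $\delta/k$.
> 3. Run (3), set $w_m^t=w_m(\phi,c)$, and send $\bar X_m^T\bar X_m\theta^i$ for $i\in[K]$.

The map $\phi\mapsto w_m(\phi,c)$ is linear. Step 1 therefore consists of $|\mathcal C|$ least-squares problems over a ball, each in at most $k$ variables. A client uploads $K^2$ vectors in total. Its number of arithmetic operations is polynomial in $N,d_m,M,\kappa$ and $1/\delta$.

### 3.3. A variant for classification

**Algorithm 2** runs for $T$ rounds, has a degree parameter $D$, and holds out $\lceil\sqrt N\rceil$ samples. The server first broadcasts a standard Gaussian vector $\zeta$, which is included in every $S^t$. Let $S_D^t$ be the span of the all-ones vector and the entrywise products of at most $D$ vectors of $S^t$. In round $t$, client $m$ minimizes $\hat L_m$, to within $\delta$, over

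$$w=c\,\frac{w_m^{t-1}}{\|w_m^{t-1}\|}+\frac{\bar X_m\phi}{N},\qquad \phi\in S_D^{t-1},\qquad c^2+\frac{\|\phi\|^2}N\le D^2, \tag{4}$$

where $w_m^0=0$ and $0/0=0$. It rounds $c$ and the Gram–Schmidt coordinates of $\phi/\sqrt N$ as before, now with $k=(4+2MT)^D$. It takes the resulting model as $w_m^t$, and sends $\phi$ and $\bar X_m^Tw_m^t$.

## 4. PERFORMANCE ANALYSIS

**Assumption 1** (GAUSSIAN BLOCKS). *The regular blocks $x_m\sim\mathcal N(0,\Sigma_m)$ are independent. The label is $y=f((W_m^Tx_m)_m,\xi)$, where each $W_m$ has at most $p$ columns and $\xi$ is independent of the regular blocks. Moreover, $\mathbb Ey^2\le1$, $\mathbb Ee^{y^2/4}\le2$, and*

$$N\max_m\|\Sigma_m\|\le\kappa\rho,\qquad \sum_m\operatorname{tr}\Sigma_m\le\kappa\rho .$$

The variable $\xi$ contains the label noise and the features of the Byzantine clients. Up to a constant, $\kappa$ bounds the condition number of the dual system with high probability. The algorithms do not use $f,W_m,\Sigma_m$ or $B$.

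**Assumption 2** (LIMITED LEAKAGE). *The Byzantine clients collude and have unlimited computing power. They know $\mathcal R$, the data distribution, all $y_n$, $\xi_n$ and $W_m^Tx_{n,m}$, and all messages, including those of the current round. Their only further information is a string of $L$ bits, which may be any function of the entire dataset and their random coins.*

**Assumption 3** (ISOTROPIC CLASSIFICATION). *The set $\mathcal R$ and the number $M$ are fixed, $N\to\infty$, and $d/N\to\eta\in(0,\infty)$, where $d=\sum_md_m$. The stacked regular features are $x\sim\mathcal N(0,I_d)$. The label is $y=f(x^T\omega,\xi)\in\{\pm1\}$, with $f$ fixed, $\xi$ uniform on $[0,1]$, and $\omega\sim\mathcal N(0,I_d/d)$ drawn once. For $s\sim\mathcal N(0,1)$, we have $\mu:=\mathbb E[sf(s,\xi)]>0$.*

**Proof highlights.** The main theorem rests on three facts.

- Under adaptive queries, a Gaussian matrix acts as the sum of a clean part and a part with range in the span of the dual queries (Lemma 1). The dual queries are public, so the clean part of every regular prediction lies in $S^t$.
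- The local problem whose target is built from these clean parts obeys the same error equation as (1) (Lemma 3).
- This equation is monotone and contractive in the errors of the other clients. A client may thus accept any candidate with smaller error, even one shaped by the attackers, without harming the others.

**Theoretical results.** The first theorem removes the error floor for the squared loss.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\ell$ be the squared loss, let Assumptions 1 and 2 hold, and put $q=M(p+4K^2)$. If*

$$\delta\le(2\kappa M)^{-C}\qquad\text{and}\qquad N\delta^3\ge C\big(L+q^2\ln(q/\delta)\big), \tag{5}$$

*then for every $B<M$ and every attack, with probability at least $1-e^{-N\delta^3/C}$, Algorithm 1 satisfies*

$$\mathcal E_m(w_m^K)\le\mathcal E_m(w_m^\star)+(2\kappa M)^C\delta\qquad\text{for all }m\in\mathcal R. \tag{6}$$

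**Remark 1.** For fixed $M,p,\kappa$ and $L=o(N)$, a suitable $\delta$ makes the excess error $O\big(((L+\ln^5N)/N)^{1/3}\big)$. This includes the over-parameterized case $d_m\gg N$. The bound is one-sided because Byzantine clients with useful features may help.

In the Bayesian linear model, we also obtain convergence to $w^\star$, which is the goal posed in [1].

**Corollary 1.** *Let $y=\sum_mx_m^Tw_m^\circ+\xi$, with $\xi\sim\mathcal N(0,\sigma^2)$ and $w^\circ\sim\mathcal N(0,\sigma^2I/\rho)$. Let the features satisfy Assumption 1, and let (5) hold with $p=1$. Suppose the attack satisfies Assumption 2 and is a function of the regular features, the labels and independent coins only. Then*

$$\sum_m\|w_m^K-w_m^\star\|_{\Sigma_m}^2\le(2\kappa M)^C\delta,$$

*except with probability $2e^{-N\delta^3/C}+\mathbb P\big(\sigma^2+\sum_m\|w_m^\circ\|_{\Sigma_m}^2>1\big)$.*

We next turn to classification. For $\tau\in[0,1)$, let $z\sim\mathcal N(0,\tau)$ and $g\sim\mathcal N(0,1)$ be independent, and put $s=z+\sqrt{1-\tau}\,g$ and $y=f(s,\xi)$. Define

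$$\Gamma(\tau)=\frac{\mathbb E\big[\mathbb E[g\mid y,z]^2\big]}{\eta(1-\tau)},\qquad \Psi=\frac{\Gamma}{1+\Gamma},\qquad \tau_0=0,\quad\tau_{t+1}=\Psi(\tau_t). \tag{7}$$

A *first-order method* multiplies alternately by $X/\sqrt N$ and its transpose, where $X$ stacks the regular features. Between products it applies fixed entrywise Lipschitz maps to the earlier iterates and the labels. Under Assumption 3, Theorem 1 of [14] states that its output $\sqrt N\hat w$ after $t$ iterations ($2t-1$ products) satisfies, in probability,

$$\lim_{N\to\infty}\|\hat w-\mu\omega\|^2\ge\mu^2(1-\tau_t). \tag{8}$$

Here $w^\circ=\mu\omega+o(1)$. Algorithm 2 attains this attack-free bound under attack.

**Theorem 2.** *Let Assumption 3 hold, and let Assumption 2 hold with $W_m=\omega_m$ and $L=0$. Fix $\epsilon>0$.*

*(a) For every $T$ there is a $D$, depending only on $(T,\epsilon,f,\eta)$, with the following property. For every sufficiently small fixed $\delta$, with probability tending to one, Algorithm 2 satisfies $\sum_m\mathcal E_m(w_m^T)\le\mu^2(1-\tau_T)+\epsilon$.*

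*(b) One can choose $T$ and $D$ from $(\epsilon,f,\eta)$ so that, for such $\delta$, with probability tending to one,*

$$\sum_m\mathcal E_m(w_m^T)\le\sum_m\mathcal E_m(c\,w_m^\star)+\epsilon .$$

*This holds for every fixed $c\in\mathbb R$, every fixed ratio $\rho/N>0$, and every convex loss with $\partial_z\ell$ Lipschitz in $(z,y)$.*

The logistic loss is covered. The factor $c$ lets the benchmark be rescaled, which does not change its classifier.

The last theorem shows that the leakage allowed by Theorem 1 has the optimal order.

**Theorem 3.** *In the model of Corollary 1, take $\Sigma_m=I$, $d_m=N/4$, $\sigma^2=1/64$ and $\rho=N/64$, so that $\kappa=64$. Fix $B\ge1$ and $M=B+2$. Let $\mathcal R$ consist of client 1 and a uniformly random partner. Put $w_1^{\rm loc}=\mathbb E[w_1^\circ\mid X_1,y_1,\dots,y_N]$, and let*

$$\mathcal G=\mathbb E\,\mathcal E_1(w_1^{\rm loc})-\mathbb E\,\mathcal E_1(w_1^\star)$$

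*be the gain from collaboration. Then $\mathcal G\ge0.04$ for large $N$. There is an attack with $L=5BN$ under which the output of every protocol satisfies*

$$\mathbb E\min\{\mathcal E_1(\hat w_1),4\}\ge\mathbb E\,\mathcal E_1(w_1^\star)+\frac B{B+1}\,\mathcal G-o(1). \tag{9}$$

On this instance, the whole gain survives a leak of $o(N)$ bits. At most a fraction $1/(B+1)$ of it survives a leak of $5BN$ bits.

**Remark 2** (CORRELATED BLOCKS). Let two clients have jointly Gaussian features with a fixed covariance $\Sigma\succ0$ and $\Sigma_{12}\ne0$. Take $y=x_2^Tv$ with $\Sigma_{12}v\neq0$. If both clients are regular, the excess test risk is at least $\lambda_{\min}(\Sigma)\|\hat w_1\|^2$. If client 2 is Byzantine but follows the protocol, it is at least $\lambda_{\min}(\Sigma)\|\hat w_1-\Sigma_{11}^{-1}\Sigma_{12}v\|^2$. The two executions coincide, so one of these risks is bounded away from zero. The excess risk of $w^\star$ tends to zero in both cases as $N\to\infty$ and $\rho/N\to0$. Any such correlation therefore forces a floor for some labels.

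## 5. PROOFS

We write $\mathcal O(x)$ for a quantity of norm at most $(2\kappa M)^{C'}x$ with an absolute constant $C'$, and $A\approx A'$ for $A-A'=\mathcal O(\delta)$. The symbols $O$ and $\Omega$ hide absolute constants. We choose $C$ last, so that by (5) every $\mathcal O(\delta)$ term is below $1/(4\kappa)$.

Divide all vectors indexed by samples by $\sqrt N$, write $y$ for the scaled label vector, and set

$$G_m=\bar X_m^T\Sigma_m^{-1/2}/\sqrt N,\qquad \Lambda_m=N\Sigma_m/\rho,\qquad u_m=\Sigma_m^{1/2}w_m .$$

When analyzing $w^\star$, we use all $N$ samples instead. The $G_m$ have independent $\mathcal N(0,1/N)$ entries, and $\mathcal E_m=\|u_m-u_m^\circ\|^2$. The solver (3) has matrix $cI+G_m\Lambda_mG_m^T$ and output $u_m=\Lambda_mG_m^T\theta^K$.

### 5.1. Adaptive queries to Gaussian matrices

A *procedure* makes at most $q$ queries. Each is a right product $G_mu$ or a left product $G_m^Tv$, and the order of matrices and sides is fixed. A query vector may depend on everything generated earlier and on a *seed* independent of the $G_m$. Let $U_m$ and $V_m$ be the spans of the right and left query vectors of $G_m$.

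Suppose query $i$ is a right query to $G_m$. Let $r_i$ be the normalized component of its vector orthogonal to the current $U_m$. With a fresh $\tilde h_i\sim\mathcal N(0,I/N)$ and the current $V_m$, set

$$h_i=P_{V_m}^\perp G_mr_i+P_{V_m}\tilde h_i .$$

If that component vanishes, set $r_i=0$ and $h_i=\tilde h_i$. For a left query $j$, define $l_j$ and $g_j=P_{U_m}^\perp G_m^Tl_j+P_{U_m}\tilde g_j$ symmetrically. Summing over the queries to $G_m$, let

$$H_m=\sum_ih_ir_i^T,\qquad F_m=\sum_jg_jl_j^T .$$

**Lemma 1.** *The vectors $h_i,g_j$ are independent $\mathcal N(0,I/N)$ and independent of the seed. At every moment, $(G_m-H_m)U_m\subseteq V_m$. Moreover, for $u\in U_m$ and $v\in V_m$,*

$$G_mu=(H_m+F_m^T-Z_m)u,\qquad G_m^Tv=(H_m^T+F_m-Z_m^T)v, \tag{10}$$

*where $\mathbb E\exp\big(\frac N4\sum_m\|Z_m\|_F^2\big)\le2^{q^2}$.*

*Proof.* Given the past, the matrices $P_{V_m}^\perp G_mP_{U_m}^\perp$ are distributed as the same projections of fresh independent Gaussian matrices. This follows by induction, since a query reveals one row or column of such a matrix, in a basis determined by the past. Hence each new $h_i$ or $g_j$ is conditionally $\mathcal N(0,I/N)$. By construction, $G_mr_i-H_mr_i\in V_m$ and $G_m^Tl_j-F_ml_j\in U_m$.

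Take nonzero $r_i,l_j$ belonging to $G_m$. If $i<j$, then $l_j^TG_mr_i=l_j^Th_i$, and we put $Z_{ij}=g_j^Tr_i$. If $j<i$, then $l_j^TG_mr_i=g_j^Tr_i$, and we put $Z_{ij}=l_j^Th_i$. In both cases,

$$l_j^TG_mr_i=l_j^Th_i+g_j^Tr_i-Z_{ij}.$$

Together with the two inclusions, this gives (10) with $Z_m=\sum Z_{ij}l_jr_i^T$. The entries $Z_{ij}$ created by one query are conditionally independent $\mathcal N(0,1/N)$. Each contributes a factor $\sqrt2$ to the exponential moment, and there are at most $q^2$ of them. □

All our procedures begin with right queries on an orthonormal basis of each $\mathcal I_m=\operatorname{range}(\Sigma_m^{1/2}W_m)$, and their seed contains the $\xi_n$. These answers and the seed determine $y$. The whitened features orthogonal to $\mathcal I_m$ are independent of the label, so $u_m^\circ\in\mathcal I_m$. Since $G_m=H_m$ on $\mathcal I_m$,

$$y=z^\circ+\sum_mH_mu_m^\circ,$$

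where $z^\circ$ is the scaled residual vector of $w^\circ$.

By the intermediate value theorem, there is an $a\in(0,1]$ with

$$a\Big(1+\sum_mb_m\Big)=1,\qquad b_m=\frac{\operatorname{tr}A_m}N,\qquad A_m=\Lambda_m(I+a\Lambda_m)^{-1}.$$

Put $\beta_m=\|(I-aA_m)u_m^\circ\|^2$ and $\nu_m=a^2\operatorname{tr}(A_m^2)/N$. From $A_m\preceq\Lambda_m$ and $aA_m\preceq I$, we get

$$\sum_mb_m\le\kappa,\qquad a\ge\frac1{2\kappa},\qquad \sum_m\nu_m\le a\sum_mb_m=1-a. \tag{11}$$

**Lemma 2.** *For any such procedure, the following hold except with probability $e^{O(q^2)-\Omega(N\delta^2)}$.*

*(i) $\|Z_m\|\le\delta$ and $\|\sum_mG_m\Lambda_mG_m^T\|\le9\kappa$.*

*(ii) $\|z^\circ\|^2\approx\sigma^2$, $H_m^Tz^\circ\approx0$, $H_m^TH_m\approx P_{U_m}$, and $H_m^TH_j\approx0$ for $j\ne m$.*

*(iii) $F_m^TA_mF_m\approx b_mP_{V_m}$, $a^2F_m^TA_m^2F_m\approx\nu_mP_{V_m}$, $F_m^TA_mu_m^\circ\approx0$, and $F_m^TA_m^2u_m^\circ\approx0$.*

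*Proof.* We use standard tools from [15]. The bound on $Z_m$ is Markov's inequality. By the Chevet–Gordon inequality, the concatenation of the $G_m\Lambda_m^{1/2}$ has expected norm at most $2\sqrt\kappa$. By Gaussian concentration, its norm exceeds $3\sqrt\kappa$ with probability at most $e^{-N/2}$. This proves (i).

Bernstein's inequality on a $1/4$-net of the sphere gives the following fact.

**(G)** The empirical second-moment matrix of $N_1$ i.i.d. vectors in $\mathbb R^{q+1}$ with sub-Gaussian norm $O(1)$ is within $\delta$ of its mean, except with probability $2\cdot9^{q+1}e^{-\Omega(N_1\delta^2)}$.

By Lemma 1, the rows of $\sqrt N\,[z^\circ,(h_i)_i]$ are i.i.d. and sub-Gaussian, with second moment $\operatorname{diag}(\sigma^2,I)$. There are between $(1-2\delta)N$ and $N$ rows, so (G) gives (ii).

For (iii), let $Q\in\{A_m,a^2A_m^2\}$, so that $\|Q\|\le\kappa$ and $\operatorname{tr}Q^2\le\kappa^2N$. A fixed unit combination $g$ of the $g_j$ belonging to $G_m$ is $\mathcal N(0,I/N)$. Bernstein's inequality gives $|g^TQg-\operatorname{tr}Q/N|\le\kappa\delta$, except with probability $2e^{-\Omega(N\delta^2)}$. The Gaussian tail bound similarly controls $g^TA_mu_m^\circ$ and $g^TA_m^2u_m^\circ$. A union bound over the net completes the proof. □

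### 5.2. The error equation

**Lemma 3.** *Assume (i)–(iii). Let $J\subseteq\mathcal R$ be nonempty and $c_J=1+\sum_{j\notin J}b_j$. Let $u_j\in U_j$ for $j\in\mathcal R$ and $\theta\in\bigcap_{m\in J}V_m$ all have norm $\mathcal O(1)$. Suppose that*

$$u_m=\Lambda_mG_m^T\theta\quad(m\in J),\qquad c_J\theta+\sum_{m\in J}G_mu_m\approx y-\sum_{j\notin J}H_ju_j. \tag{12}$$

*Then, for $m\in J$,*

$$\|u_m-u_m^\circ\|^2\approx\beta_m+\nu_m\Big(\sigma^2+\sum_j\|u_j-u_j^\circ\|^2\Big). \tag{13}$$

*Proof.* Define

$$z=z^\circ+\sum_jH_j(u_j^\circ-u_j),\qquad \Delta=\sum_{m\in J}(F_m^Tu_m-b_m\theta).$$

By (10) and (12), $\theta\approx a(z-\Delta)$. By (ii), $H_m^Tz\approx u_m^\circ-u_m$. Using (10) again, for $m\in J$,

$$G_m^T\theta\approx F_m\theta+a(u_m^\circ-u_m)-aH_m^T\Delta .$$

Substitute this into $u_m=\Lambda_mG_m^T\theta$ and solve for $u_m$:

$$u_m=A_m\big(au_m^\circ+F_m\theta-aH_m^T\Delta+\mathcal O(\delta)\big). \tag{14}$$

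Now multiply by $F_m^T$ and sum over $J$. By (iii), which also gives $F_m^TA_m=\mathcal O(1)$,

$$\Delta\approx-\sum_{m\in J}aF_m^TA_mH_m^T\Delta .$$

By Cauchy–Schwarz, (ii), (iii) and (11), the right side has norm at most

$$\Big(\sum_{m\in J}\|aA_mF_m\|^2\Big)^{1/2}\Big(\sum_{m\in J}\|H_m^T\Delta\|^2\Big)^{1/2}\le\sqrt{1-a+\mathcal O(\delta)}\,\|\Delta\|\le\Big(1-\frac a4\Big)\|\Delta\| .$$

Hence $\Delta\approx0$, and (14) becomes $u_m-u_m^\circ\approx A_mF_m\theta-(I-aA_m)u_m^\circ$. By (iii), the squared norm of this vector is $\beta_m+\nu_m\|\theta/a\|^2+\mathcal O(\delta)$. Finally, (ii) gives $\|\theta/a\|^2\approx\|z\|^2\approx\sigma^2+\sum_j\|u_j-u_j^\circ\|^2$. □

### 5.3. Proof of Theorem 1

A run of (3) makes $2K$ queries, namely $G_m^T\theta^i$ and $G_m(\Lambda_mG_m^T\theta^i)$ for $i\in[K]$. Thus $\theta^K\in V_m$ and $u_m\in U_m$. Under (i), the matrix of the solver has spectrum in $[1,11\kappa]$, so

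$$\|\theta^K\|\le\|\phi\|,\qquad\|u_m\|\le3\kappa\|\phi\|,\qquad\|c\theta^K+G_mu_m-\phi\|\le\delta\|\phi\|. \tag{15}$$

Write $\mathcal E_m^t=\mathcal E_m(w_m^t)$ and $\mathcal E_m^\star=\mathcal E_m(w_m^\star)$.

*Step 1: the benchmark.* Run the solver on all $N$ samples, with matrix $I+\sum_mG_m\Lambda_mG_m^T$ and target $y$. This is a procedure, and its output is within $\mathcal O(\delta)$ of $u^\star$. Lemma 3 with $J=\mathcal R$ gives

$$\mathcal E_m^\star\approx\beta_m+\nu_m\Big(\sigma^2+\sum_j\mathcal E_j^\star\Big). \tag{16}$$

*Step 2: fixing the choices.* A *script* specifies the leaked string and, for each regular client and round, a value of $c$ and a rounded coordinate vector of norm at most 2. The number of scripts is at most

$$2^L\big[(2\kappa/\delta)(5k/\delta)^k\big]^{MK}=\exp\big(O(L+q^2\ln(q/\delta))\big). \tag{17}$$

In a *scripted run*, these values replace the leak and Steps 1–2 of Algorithm 1, and surplus coordinates are ignored. A scripted run is a procedure. Its seed consists of the attackers' coins, all $\xi_n$, and the held-out projections $W_m^Tx_{n,m}$. The actual execution coincides with one of the scripted runs.

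*Step 3: a good target lies in the span.* Fix a script, a round $t$ and a client $m$. Stop after round $t-1$, and let $u_j$ be the current models. By (3), each left query vector of client $j$ is a combination of one of its targets and its messages. Therefore $V_j\subseteq S^{t-1}$. Also $G_ju_j\in S^{t-1}$, because it is zero or a multiple of the last message of $j$. Lemma 1 now gives $H_ju_j\in S^{t-1}$, and so

$$\phi^\dagger:=y-\sum_{j\ne m}H_ju_j\in S^{t-1}.$$

Append a run of the solver of client $m$, with target $\phi^\dagger$ and a value $c^\dagger\in\mathcal C$ within $\delta$ of $c_{\{m\}}$. This does not change $H_j$ for $j\ne m$, and at most $q$ queries are made in total. Let $\mathcal E^\dagger$ be the error of its output. On the event of Lemma 2, (15) verifies the hypotheses of Lemma 3 with $J=\{m\}$. Together with (ii), this yields

$$\|\phi^\dagger\|^2\approx\sigma^2+\|u_m^\circ\|^2+\sum_{j\ne m}\mathcal E_j^{t-1},\qquad \mathcal E^\dagger\approx\beta_m+\nu_m\Big(\sigma^2+\mathcal E^\dagger+\sum_{j\ne m}\mathcal E_j^{t-1}\Big). \tag{18}$$

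The existence of a target in $S^{t-1}$ satisfying (18) is an event about the original data and coins. We may therefore take a union bound over such events.

*Step 4: the client finds a target as good.* Fix also $c\in\mathcal C$. The solver outputs for $\phi\in S^{t-1}$, together with $\mathcal I_m$, span a space $\mathcal W$ of dimension at most $q$. In the scripted run, the components of the whitened held-out features orthogonal to $\mathcal I_m$ are independent of the seed and the training data, which determine $\mathcal W$.

Take an orthonormal basis of $\mathcal W$ that extends a fixed basis of $\mathcal I_m$. The held-out labels and feature coordinates in this basis are i.i.d., after padding to dimension $q$ with independent Gaussians. By (G) and (2), except with probability $e^{O(q)-\Omega(N\delta^3)}$, every $u\in\mathcal W$ has held-out loss within $\delta(1+\|u\|^2)$ of $\|u-u_m^\circ\|^2+\text{const}$.

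Take a union bound over all scripts, $t$, $m$ and $c$. By (5) and (17), all the preceding events hold with probability at least $1-e^{-N\delta^3/C}$. They then apply to the actual execution.

By (15), feasible candidates have norm at most $6\kappa$, and rounding moves them by at most $3\kappa\delta$. Hence $\mathcal E_m^t$ exceeds the error of any feasible candidate by at most $\mathcal O(\delta)$. The target $\phi=0$ shows that $\mathcal E_j^t\le\|u_j^\circ\|^2+\mathcal O(\delta)$ for all $j$ and $t$. Since $\sigma^2+\sum_j\|u_j^\circ\|^2\le1$, (18) implies $\|\phi^\dagger\|\le2$. Thus $\phi^\dagger$ is feasible, and $\mathcal E_m^t\le\mathcal E^\dagger+\mathcal O(\delta)$.

*Step 5: contraction.* Let $\Delta_m^t=\mathcal E_m^t-\mathcal E_m^\star$. Subtract (16) from the second relation in (18), and use $1-\nu_m\ge a$. For some $\gamma=\mathcal O(\delta)$ that does not depend on $t$,

$$\Delta_m^t\le\frac{\nu_m}{1-\nu_m}\sum_{j\ne m}\Delta_j^{t-1}+\gamma .$$

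We have $\sum_{j\ne m}\Delta_j^0\le1$, and (11) gives $\sum_{j\ne m}\nu_j\le(1-a)(1-\nu_m)$. By induction, $\Delta_m^t\le\nu_ms_t+\gamma$, where

$$s_1=1/a,\qquad s_{t+1}=(1-a)s_t+M\gamma/a .$$

Finally, $s_K\le(1-a)^{K-1}/a+M\gamma/a^2=\mathcal O(\delta)$, which proves (6). □

*Proof of Corollary 1.* We may assume $\sigma\le1$. Theorem 1 applies conditionally on each $w^\circ$ with $\sigma^2+\|u^\circ\|^2\le1$. Now condition instead on the features, labels and coins. Then $u^K$ is fixed, and $u^\circ-u^\star$ is a centered Gaussian vector with covariance at most $(\kappa/N)I$. With $r=\|u^K-u^\star\|$, except with probability $e^{-N\delta^2/2}$,

$$\sum_m\Delta_m^K=r^2-2\langle u^K-u^\star,u^\circ-u^\star\rangle\ge r^2-2\sqrt\kappa\,\delta r\ge r^2/2-2\kappa\delta^2 .$$

Step 5 bounds the left side by $\mathcal O(\delta)$. □

### 5.4. Proof of Theorem 2

*(a)* Condition on $\omega$. We have $\|\omega\|\to1$ in probability, and the joint moments of $(s,f(\|\omega\|s,\xi))$ are continuous in $\|\omega\|$. Only such moments enter below, so we may compute limits with $\|\omega\|=1$ and $u^\circ=\mu\omega$.

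Polynomials are dense in $L^2(y,z)$, because $y$ is binary and $z$ is Gaussian. Hence

$$\Gamma(\tau)=\sup_\psi\frac{(\mathbb E[\psi(y,z)g])^2}{\eta(1-\tau)\,\mathbb E\psi(y,z)^2}, \tag{19}$$

where the supremum is over polynomials with $\mathbb E\psi^2>0$. Each ratio is continuous in $\tau$, since given $(s,y)$ we have $z\sim\mathcal N(\tau s,\tau-\tau^2)$. Thus $\Psi$ is lower semicontinuous. It is positive because $\mu>0$. Choosing backward from $t=T$, we obtain $\tau_0'=0$ and $\tau_t'\in(0,\tau_t)$ for $t\in[T]$, with

$$\tau_t'<\Psi(\tau_{t-1}'),\qquad\tau_T'>\tau_T-\epsilon/2 .$$

We show by induction that $\|u^t-\mu\omega\|^2\le\mu^2(1-\tau_t')$ with probability tending to one. This proves (a), as $\mu\le1$. The case $t=0$ is immediate. The numbers of scripts and queries are now bounded, so it suffices to consider one script. The vector $\zeta$ is part of the seed.

Put $\tau=\tau_{t-1}'$. If $\tau>0$, the induction hypothesis implies $\langle u^{t-1},\omega\rangle\ge\sqrt\tau\,\|u^{t-1}\|>0$. Hence some multiple $\bar u$ of $u^{t-1}$ satisfies $\langle\bar u,\omega\rangle=\tau$ and $\|\bar u\|^2\le\tau$. If $\tau=0$, or if the hypothesis fails, take $\bar u=0$. Each regular client broadcasts its left query vectors, so as in Step 3,

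$$z:=\sum_mH_m\bar u_m+\sqrt{\tau-\|\bar u\|^2}\,\zeta\in S^{t-1}.$$

For a polynomial $\psi$, let $\mu_1s+\mu_2z$ be the $L^2$ projection of $\psi(y,z)$ onto the span of $s$ and $z$, under the law in (7). Then $\mu_1=\mathbb E[\psi g]/\sqrt{1-\tau}$. By (19), we can fix $\psi$ with $\mu_1=1$ such that $\chi:=\eta\,\mathbb E\psi^2$ satisfies

$$\chi/(1+\chi)<1-\tau_t' .$$

Let $\phi=\psi(\sqrt Ny,\sqrt Nz)/\sqrt N$, evaluated entrywise. It lies in $S_D^{t-1}$ once $D\ge\deg\psi$.

The vector $z$ is a combination of $\zeta$ and the $h_i$ with bounded coefficients. For each fixed value of these coefficients allowed by the hypothesis, the rows of $\sqrt N(\sum_mH_m\omega_m,z,y)$ are i.i.d. with the law of $(s,z,y)$ in (7). The quantities $\|\phi\|^2$ and $h_i^T\phi$ are polynomials in the coefficients, so the law of large numbers holds uniformly over them. Moreover, the part of an entry of $h_i$ that is uncorrelated with $(s,z)$ is independent of $(s,z,y)$. Therefore, in probability,

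$$\|\phi\|^2=\mathbb E\psi^2+o(1),\qquad H_m^T\phi=\omega_m+\mu_2\bar u_m+o(1).$$

Append the left query $\phi$ to every $G_m$. Lemma 1 gives $Z_m=o(1)$, $F_m^T\omega_m=o(1)$ and $F_m^TF_m=(d_m/N)P_{V_m}+o(1)$. By (10),

$$u_m^\dagger:=\frac\mu{1+\chi}\big(G_m^T\phi-\mu_2\bar u_m\big)=\frac\mu{1+\chi}\big(\omega_m+F_m\phi\big)+o(1).$$

It follows that $\|u^\dagger-\mu\omega\|^2\to\mu^2\chi/(1+\chi)$.

Each $u_m^\dagger$ is feasible in (4) once $D$ exceeds a constant that does not depend on $M$. The argument of Step 4 applies, with validation error $o(1)$. Approximate minimization and rounding add at most a constant times $M\delta$ to the total error. For small $\delta$, this completes the induction.

*(b)* Gradient descent on (1), with a step size that is a small constant times $1/N$, is a first-order method. Since $\|X\|/\sqrt N$ is bounded with probability tending to one, it converges to $w^\star$ at a linear rate independent of $N$. Applying (8) to $c$ times its iterates gives

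$$\sum_m\mathcal E_m(cw_m^\star)\ge\mu^2\big(1-\sup_t\tau_t\big)-o(1).$$

Choose $T$ with $\tau_T\ge\sup_t\tau_t-\epsilon/3$, and apply (a) with $\epsilon/3$. □

### 5.5. Proof of Theorem 3

Here $y$ denotes the unscaled label vector, and $d_1=N/4$.

*The gain.* Revealing the partner's weights to client 1 can only lower its Bayes error. Client 1 then faces Gaussian noise of variance $v\to1/64+1/4=17/64$. By Jensen's inequality,

$$\mathbb E\,\mathcal E_1(w_1^{\rm loc})\ge\mathbb E\operatorname{tr}\big(NI+X_1X_1^T/v\big)^{-1}\ge\mathbb E\frac{d_1}{N+N/v}\to\frac{17}{324}.$$

The posterior mean $w_1^\star$ does at least as well as ordinary least squares on both regular blocks. The expected error of the latter is $\sigma^2d_1/(N-2d_1-1)\to1/128$. The difference exceeds $0.04$.

*An ideal attack.* Each attacker independently draws a matrix from the law of the partner's matrix given $(X_1,y)$, and follows the protocol with it. The $B+1$ matrices other than $X_1$ are then i.i.d. given $(X_1,y)$. Hence the partner's identity is independent of the inputs of the protocol.

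Let $w^{(j)}$ be the first block of the ridge solution on $(X_1,X_j,y)$. It is the posterior mean of $w_1^\circ$, given all inputs and that the partner is $j$. Every estimator therefore satisfies

$$\mathbb E\,\mathcal E_1(\hat w_1)=\mathbb E\,\mathcal E_1(w_1^\star)+\frac1{B+1}\,\mathbb E\sum_{j=2}^M\|\hat w_1-w^{(j)}\|^2 .$$

The last term is minimized by the average of the $w^{(j)}$. These vectors are conditionally i.i.d. with mean $w_1^{\rm loc}$, so the minimum is

$$\frac B{B+1}\,\mathbb E\|w_1^\star-w_1^{\rm loc}\|^2=\frac B{B+1}\,\mathcal G .$$

Apply this bound to the projection of $\hat w_1$ onto the unit ball. When $\|w_1^\circ\|\le1$, its error is at most $\min\{\mathcal E_1(\hat w_1),4\}$, and the complementary event contributes $o(1)$. This proves (9) for the ideal attack.

*A short leak.* We transmit each draw by rejection sampling, in the spirit of [16]. The coins of each attacker contain a sequence of standard Gaussian matrices $X'$, together with uniform variables for acceptance tests. Let $\mathsf p$ denote conditional densities of $y$. Accept $X'$ with probability $(2\pi\sigma^2)^{N/2}\mathsf p(y\mid X_1,X')$, which is at most 1. The first accepted matrix has the required law, and its index is leaked.

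Given $(X_1,y)$, a trial succeeds with probability $P=(2\pi\sigma^2)^{N/2}\mathsf p(y\mid X_1)$. The ball of radius $\sqrt N$ has volume at most $(2\pi e)^{N/2}$, so

$$\mathbb P\big(P\le(\sigma/e)^N,\ \|y\|^2\le N\big)\le e^{-N/2}.$$

Also $\|y\|^2\le N$ with probability tending to one. Since $e/\sigma=8e<2^5$, every index fits in $5N$ bits with probability tending to one. The resulting attack is within $o(1)$ of the ideal attack in total variation, and the loss in (9) is bounded. □

## 6. CONCLUSION AND FUTURE WORK

With private, independent Gaussian feature blocks, Byzantine clients need not cost the regular clients any asymptotic accuracy in ridge regression, however many of them there are. A polynomial-time search in the span of the dual messages suffices. For a fixed number of clients and bounded conditioning, the tolerable leakage is of order $N$ bits: $o(N)$ is harmless and $O(N)$ is not.

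Our classification result is asymptotic and limited to isotropic features, and we have not optimized the exponents in Theorem 1. Extending the guarantees to non-Gaussian features, and attaining the smallest possible floor for correlated blocks, remain open.

## 7. REFERENCES

[1] K. Yuan, Z. Wu, and Q. Ling, "A Byzantine-resilient dual subgradient method for vertical federated learning," in *ICASSP*, 2022.

[2] L. Li, W. Xu, T. Chen, G. B. Giannakis, and Q. Ling, "RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets," in *AAAI*, 2019.

[3] H. Wang, D. Han, T. Liu, K. Liu, J. Li, and Y. Xia, "Byzantine-robust distributed vertical learning over time-varying networks," *Automatica*, vol. 191, 113113, 2026.

[4] J. Liu, C. Xie, K. Kenthapadi, S. Koyejo, and B. Li, "RVFR: Robust vertical federated learning via feature subspace recovery," in *NeurIPS Workshop on New Frontiers in Federated Learning*, 2021.

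[5] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," in *NeurIPS*, 2023.

[6] C. Xie, S. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," in *ICML*, 2019.

[7] Y. Ma, Y. M. Lu, and D. Baron, "Multiprocessor approximate message passing with column-wise partitioning," in *ICASSP*, 2017.

[8] M. Ivkov and T. Schramm, "Fast, robust approximate message passing," *arXiv:2411.02764*, 2024.

[9] M. Ivkov and T. Schramm, "Easy, robust approximate message passing for planted spike models," *arXiv:2606.00500*, 2026.

[10] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Communications in Mathematical Physics*, vol. 325, 2014.

[11] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Transactions on Information Theory*, vol. 57, 2011.

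[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *NeurIPS*, 2015.

[13] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Annals of Statistics*, vol. 50, 2022.

[14] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *COLT*, 2020, *arXiv:2002.12903*.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Transactions on Information Theory*, vol. 56, 2010.
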